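# Learning Threshold Networks with Many Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose first layer consists of threshold units computes an unknown function of $k$ halfspaces in $\mathbb R^d$. Even for Gaussian inputs, known methods for learning such networks from random examples take time superpolynomial in $k$, unless the upper layers are linear or the units rarely fire. We give a polynomial-time algorithm that recovers the first layer whatever the upper layers and thresholds are. It requires each weight vector to be at inverse-polynomial distance from the span of the others, and it finds every unit with a non-negligible average effect on the label. As a consequence, intersections of up to $d$ such halfspaces are learnable in fully polynomial time. So are fully connected two-layer threshold networks with a well-conditioned first layer. We also show that statistical query algorithms cannot avoid a polynomial dependence on the distance parameter.

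## 1 Introduction

Many basic models of classification have the form

$$\mathbb E[Y\mid X=x]=f(x)=T\big(\mathbf 1\{w_1^\top x>b_1\},\dots,\mathbf 1\{w_k^\top x>b_k\}\big),\tag{1}$$

where the weights $w_j\in\mathbb R^d$, the thresholds $b_j$ and the function $T:\{0,1\}^k\to[0,1]$ are unknown. If $T$ is a conjunction, $f$ is an *intersection of halfspaces*. If $T$ is a linear threshold function, $f$ is a *two-layer threshold network*, or committee machine. In general $T$ stands for all layers above the first.

Let $X$ be standard Gaussian. For $k=1$, the vector $\mathbb E[YX]$ is parallel to $w_1$, whatever $T$ is. For linear $T$, higher moments are sums of rank-one tensors, which can be decomposed when the $w_j$ are linearly independent. For nonlinear $T$, the moments also contain unknown interactions between the units. To our knowledge it has been open whether linear independence then still permits learning in polynomial time, even when $T$ is a conjunction or a majority.

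We show that it does, under quantitative forms of independence. Our contributions are the following.

1. We propose FLAS (First Layer from Affine Symmetries). For any $T$ and any thresholds, it recovers in polynomial time all units that have a non-negligible average effect. It uses only moments of degree at most nine.
2. We learn intersections of $k\le d$ halfspaces in time $\operatorname{poly}(d,1/s,1/\epsilon)$, where $s$ is the least distance from a unit normal to the span of the others. This gives smoothed polynomial time for all intersections of at most $d$ halfspaces.
3. We learn two-layer threshold networks with arbitrary thresholds and output weights in time $(d/\epsilon)^{O(\kappa)}$, where $\kappa$ is the condition number of the Gram matrix of the first layer. This is polynomial for random first layers of width up to $0.99d$.
4. We prove that a polynomial dependence on $1/s$ is necessary for statistical query algorithms that learn majorities of halfspaces.

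Section 2 describes the model and the algorithms. Section 3 states the guarantees and sketches their proofs, and Section 4 concludes. The appendix contains complete proofs.

### 1.1 Related work

Klivans, O'Donnell and Servedio [16] learn intersections of $k$ halfspaces under the Gaussian distribution in time $d^{O(\log k)}$ for constant error. Their exponent grows polynomially in $1/\epsilon$, and for general $T$ it is polynomial in $k$. Vempala [21] obtains time $\operatorname{poly}(d,k,1/\epsilon)+d\min\{k^{O(\log k/\epsilon^4)},(k/\epsilon)^{O(k)}\}$ for intersections. Recent subspace methods [8] tolerate label noise but are exponential in $k$. Without distributional assumptions, Alman, Patel and Servedio [1] learn functions of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$.

Time polynomial in the width is known in more restricted settings. Tensor methods [2, 13] need a linear output layer. Hancock, Golea and Marchand [12] allow any depth, but need disjoint receptive fields and membership queries. The closest work is that of Goel and Panigrahy [11], who recover the first layer of a deep network from Gaussian examples. Their polynomial-time guarantee needs high thresholds, of order $\sqrt{\log k}$, and upper layers described by a well-behaved polynomial. These conditions make the interactions between units small. We cancel the interactions exactly.

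Several ingredients come from elsewhere. Estimating one direction without knowing the outer function goes back to Brillinger [4] and to Plan and Vershynin [20]. Ganti, Rao, Willett and Nowak [10] fit the outer function in a second stage, as we do. Kayal [14] uses the Lie algebra of symmetries of a polynomial to find a hidden change of variables. Lasserre and Putinar [17] use Stokes' formula to recover an algebraic boundary from moments, whose order grows with the degree of the boundary. Our rounding combines the determinant maximization of optimal design [15] with diagonalization of a random linear combination [18].

**Integration by parts.** Although $f$ is discontinuous, moments of its derivatives can be estimated. Let $\gamma$ denote the standard Gaussian density, in any dimension. For a tempered distribution $F$ and a polynomial $\phi$, let $\langle F,\phi\rangle$ be the value of $F$ on $\phi\gamma$. For every polynomial vector field $v$,

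$$\langle v\cdot\nabla f,\phi\rangle=\mathbb E\Big[Y\big((X^\top v-\operatorname{div}v)\,\phi-v\cdot\nabla\phi\big)\Big],\tag{2}$$

with the polynomials evaluated at $X$. FLAS uses the data only to estimate these expectations.

## 2 Network model and proposed algorithms

We observe independent examples from (1), with $Y\in[0,1]$, $d\ge2$ and linearly independent unit vectors $w_1,\dots,w_k$. Write

$$\bar x=(x,1),\qquad a_j=(w_j,-b_j),\qquad z_j=a_j^\top\bar x,\qquad h_j=\mathbf 1\{z_j>0\}.$$

Let $u_1,\dots,u_k$ be the dual basis in the span of the $w_j$, so that $w_i^\top u_j=\mathbf 1\{i=j\}$. Then $1/\|u_j\|$ is the distance from $w_j$ to the span of the other weight vectors. We identify $u\in\mathbb R^d$ with $(u,0)\in\mathbb R^{d+1}$. Matrices carry the Frobenius norm, and polynomials the norm of $L^2(\gamma)$.

Fix an integer $m\ge0$. The main case is $m=0$. Let $\mathcal H_r$ be the set of orthonormal Hermite polynomials of degree at most $r$, and define

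$$\mathcal G(u)=\big(\langle u\cdot\nabla f,\phi\rangle\big)_{\phi\in\mathcal H_m},\qquad \alpha_j=\|\mathcal G(u_j)\|.$$

We call $\alpha_j$ the *visibility* of unit $j$ at order $m$. Let $\Delta_j(x)$ be the change in $T$ when its $j$th input goes from 0 to 1 and the other inputs are $h_i(x)$. For $m=0$,

$$\alpha_j=\big|u_j^\top\mathbb E[YX]\big|=\gamma(b_j)\,\big|\mathbb E[\Delta_j\mid z_j=0]\big|.\tag{3}$$

### 2.1 FLAS: First Layer from Affine Symmetries

Multiplying $z_j$ by a positive number, with the other $z_i$ held fixed, changes no output of the first layer. Hence the affine vector field $z_ju_j$ annihilates $f$, for every $T$. Annihilating $f$ is a linear condition on a vector field, so we can search for such fields without knowing $T$.

Let $\mathcal M$ be the space of $(d+1)\times(d+1)$ matrices whose last row is zero. Each $M\in\mathcal M$ defines a field $v_M(x)=M\bar x$ on $\mathbb R^d$. Set

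$$\mathcal L(M)=\big(\langle v_M\cdot\nabla f,\phi\rangle\big)_{\phi\in\mathcal H_{m+7}}.$$

For a linear map $\Lambda$ between Euclidean spaces, let $\operatorname{low}(\Lambda,t)$ be the span of the eigenvectors of $\Lambda^\top\Lambda$ with eigenvalue at most $t^2$.

> **Algorithm 1: FLAS**
>
> **Input:** examples, order $m$, separation $s$, visibility level $\alpha$, precision $\eta$.
>
> 1. Form $\hat{\mathcal L}$ and $\hat{\mathcal G}$ by replacing the expectation in (2) with a sample mean.
> 2. Find an orthonormal basis $(M_i)$ of $\operatorname{low}(\hat{\mathcal L},\eta^3)$. For symmetric $S$, define $\mathcal R(S)=(M_i^\top S-SM_i)_i$.
> 3. Find $S_0$ that maximizes $\log\det(S+\eta^2I)$, up to an additive 1, subject to $S\succeq0$, $\operatorname{tr}S\le1$ and $\|\mathcal R(S)\|\le\eta^2$. Set $G=S_0+\eta^2I$.
> 4. Let $\mathcal S=\operatorname{low}\big(Z\mapsto\mathcal R(G^{1/2}ZG^{1/2}),\eta^2\big)$, a space of symmetric matrices. Draw a standard Gaussian element $Z$ of $\mathcal S$.
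> 5. For each $q$ in an orthonormal eigenbasis of $Z$, form the candidate $\hat a=G^{1/2}q/\|G^{1/2}q\|$.
> 6. Output those candidates for which $\operatorname{low}\big(u\mapsto\hat{\mathcal L}(u\hat a^\top),\sqrt\eta\big)\subseteq\mathbb R^d$ contains a unit vector $u$ with $\|\hat{\mathcal G}(u)\|\ge s\alpha/2$.

### 2.2 pFLAS: FLAS followed by a predictor

For Boolean labels, pFLAS first runs FLAS. It then draws fresh examples and replaces each $x$ by the bits $\mathbf 1\{\hat a^\top\bar x>0\}$, one for each output $\hat a$. Finally it runs a distribution-free learner on these bits. For conjunctions this is the elimination algorithm, and for linear threshold functions it is linear programming.

**Remarks.** Neither algorithm needs to know $k$. Step 3 is a convex program, and the other steps are linear algebra. Steps 3 and 4 are there because the $M_i$ need not be normal matrices, so their eigenvectors may be unstable. We count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive.

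## 3 Theoretical analysis of FLAS and pFLAS

We work under three assumptions.

- **A1.** $X\sim N(0,I_d)$.
- **A2.** $Y\in[0,1]$ and (1) holds, with arbitrary $T$ and arbitrary thresholds.
- **A3.** Each unit vector $w_j$ is at distance at least $s>0$ from the span of the others.

Our first result concerns recovery of the first layer.

**Theorem 1.** *Assume A1–A3 and let $\alpha,\epsilon,\delta\in(0,1)$. With a suitable $\eta$, FLAS uses $d^{O(m+1)}(s\alpha\epsilon\delta)^{-O(1)}$ examples and operations, and outputs at most $d+1$ unit vectors. With probability at least $1-\delta$:*

1. *for every $j$ with $\alpha_j\ge\alpha$, some output is within $\epsilon$ of $\pm a_j/\|a_j\|$;*
2. *every output is within $\epsilon$ of $\pm a_j/\|a_j\|$ for some $j$.*

**Proof sketch.** Use the $z_j$ as coordinates. The operators $E_j=z_j\partial_j$ commute and annihilate $f$. For an affine field $v$, the derivative $v\cdot\nabla f$ is a combination of the terms $\partial_jf$ and $z_l\partial_jf$ with $l\ne j$. These terms are joint eigenvectors of the $E_i$, with distinct patterns of eigenvalues in $\{-1,0,1\}$.

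A differential operator of constant degree therefore isolates any one term, however many units there are. It follows that if $\mathcal L(M)$ is small, every visible $a_j$ is nearly an eigenvector of $M^\top$. Conversely, $\mathcal L(u_ja_j^\top)=0$. Steps 2–5 turn these two facts into a symmetric eigenvalue problem with a random gap.

Our second result concerns prediction. Parts (a) and (b) make no assumption about visibility.

**Theorem 2.** *Assume A1–A3 and $Y=f(X)\in\{0,1\}$. With probability at least $1-\delta$, pFLAS returns $\hat f$ with $\Pr[\hat f(X)\ne f(X)]\le\epsilon$, within the following bounds on time and sample size.*

*(a) If $T$ is a conjunction, the bound is $\operatorname{poly}(d,1/s,1/\epsilon,1/\delta)$, and $\hat f$ is an intersection of halfspaces.*

*(b) If $T$ is a linear threshold function and the matrix $(w_i^\top w_j)$ has condition number at most $\kappa$, the bound is $(d/(\epsilon\delta))^{O(\kappa)}$. Here $\hat f$ is a two-layer threshold network with at most $d+1$ hidden units.*

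*(c) Let $\mathcal T$ be a class that is distribution-free PAC learnable in time polynomial in the number of variables, $1/\epsilon$ and $1/\delta$. Suppose it is closed under permuting variables, negating variables and adding irrelevant variables. If $T\in\mathcal T$ and all $\alpha_j\ge\alpha$, the bound is $d^{O(m+1)}(s\alpha\epsilon\delta)^{-O(1)}$.*

**Proof sketch.** In (a) and (b), $\alpha_j$ is the Gaussian area of the part of the decision boundary that lies in hyperplane $j$. The visible hyperplanes cut space into convex cells, and little boundary remains inside them. By isoperimetry, $f$ is close to a function that is constant on each cell. We show that this function can be taken to be a conjunction or a threshold function, respectively. We then recover the visible units so accurately that the second stage is unlikely to meet any discrepancy.

**Corollary 1.** *(i) Take any $k\le d$ unit vectors, add independent $N(0,\sigma^2I/d)$ noise to each, with $0<\sigma\le1$, and normalize. With probability at least $1-\delta$, every intersection of halfspaces with these normals is learned in time $\operatorname{poly}(d,1/\sigma,1/\epsilon,1/\delta)$.*

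*(ii) Fix $c>0$ and draw $k\le(1-c)d$ independent uniform unit vectors. With probability $1-e^{-\Omega(d)}$, every two-layer threshold network with these first-layer weights is learned in time $\operatorname{poly}(d,1/\epsilon,1/\delta)$.*

The dependence on $s$ cannot be dropped. Recall that a statistical query of tolerance $\tau$ returns $\mathbb E\,\Psi(X,Y)$ up to $\pm\tau$, for a chosen $\Psi$ with values in $[-1,1]$.

**Proposition 1.** *There is $c>0$ such that the following holds for large $d$, odd $k\in[3,d-2]$ and $s\le c/k^2$. Let $\max\{2ks,3d^{-k/8}\}\le\tau\le1/2$. Consider majorities of $k$ halfspaces that satisfy A3 and have all $\alpha_j\ge1/6$ at order zero. Learning them to error $1/4$ with probability $2/3$ requires at least $\tau^2e^{c\sqrt d}/12-1$ queries of tolerance $\tau$.*

**The visibility in our results.** Some condition of this kind is needed for recovery, since a unit that $T$ ignores leaves no trace. If $T$ is monotone in its $j$th input, in either direction, there is no cancellation in (3). This holds for every unit of a two-layer network. It also holds at any depth if the activations are nondecreasing and all paths from the unit to the output have the same sign. Orders $m\ge1$ detect units that act only through interactions.

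**Comparison with earlier bounds.** For $s\ge1/\operatorname{poly}(d)$, Theorem 2(a) is polynomial in both $k$ and $1/\epsilon$. The bounds of [16, 21] are not, although they do not need A3. For majorities of linearly many well-conditioned halfspaces, the general bounds in Section 1.1 are superpolynomial, while Theorem 2(b) is polynomial. For threshold units, Theorem 1 removes the high-threshold condition of [11] and asks nothing of the upper layers beyond visibility.

## 4 Conclusions

Linearly independent threshold units have symmetries that no upper network can destroy, and moments of constant degree suffice to find them. This gives polynomial-time recovery of the first layer, and polynomial-time learning of non-degenerate intersections of halfspaces and two-layer threshold networks.

The exponents are large, and we have not optimized them. The method does not cover $k>d$ or linearly dependent normals, so the worst-case problem for intersections remains open. We also do not know whether Theorem 2(b) can be made polynomial in $\kappa$ without a visibility assumption.

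## Appendix A. Preliminaries

The adjoint of $\partial_u=u\cdot\nabla$ for the pairing $\langle\cdot,\cdot\rangle$ is $\partial_u^*\phi=(u^\top x)\phi-\partial_u\phi$. The Hermite recurrences give, for $\deg\phi\le r$,

$$\|\partial_u^*\phi\|\le\sqrt{r+1}\,\|u\|\|\phi\|,\qquad\|(u^\top x)\phi\|\le2\sqrt{r+1}\,\|u\|\|\phi\|.\tag{4}$$

Fixing $h_j$ at its more likely value changes $f$ by at most $e^{-b_j^2/4}$ in $L^2(\gamma)$, and makes $\partial_{u_j}f$ vanish. Since $\|u_j\|\le1/s$, (4) gives

$$\alpha_j\le s^{-1}\sqrt{m+1}\;e^{-b_j^2/4}.\tag{5}$$

Expanding in eigenvectors of $\Lambda^\top\Lambda$ shows that

$$\|\Lambda v\|\le t\|v\|\ \text{ for }v\in\operatorname{low}(\Lambda,t),\qquad\operatorname{dist}\big(v,\operatorname{low}(\Lambda,t)\big)\le\|\Lambda v\|/t\ \text{ for all }v.\tag{6}$$

Theorem 2 uses two known inequalities. The first is Gaussian isoperimetry. It applies to a Gaussian conditioned on a convex set, because that measure is a 1-Lipschitz image of the Gaussian [5].

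**Lemma 1.** *If $K$ is open and convex and $A$ is a finite union of polyhedra, then*

$$\min\{\Pr[X\in K\cap A],\Pr[X\in K\setminus A]\}\le\sqrt{\pi/2}\int_{K\cap\partial A}\gamma,$$

*where the integral is with respect to surface measure.*

The second is reverse hypercontractivity [3, 19]. In bases of principal vectors, the two projections below consist of independent pairs with correlation at most $\rho$, and the inequality tensorizes over these pairs.

**Lemma 2.** *Let $V,V'$ be subspaces with $|p^\top q|\le\rho<1$ for all unit $p\in V$ and $q\in V'$. If the events $A$ and $B$ depend only on the projections of $X$ onto $V$ and $V'$ respectively, then $\Pr[A\cap B]\ge(\Pr[A]\Pr[B])^{1/(1-\rho)}$.*

## Appendix B. Proof of Theorem 1

Let

$$N=\max\{C_0,\,d+1,\,m,\,1/s,\,1/\alpha,\,1/\epsilon,\,1/\delta\},\qquad\eta=N^{-C_1}.$$

We write $A\lesssim B$ if $A\le N^cB$ for an absolute constant $c$ that does not depend on $C_0$ or $C_1$. We choose $C_1$ large compared with these constants, and then choose $C_0$ large.

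### B.1 Estimation

The polynomial multiplying $Y$ in (2) is $\sum_l\partial_{e_l}^*(v_l\phi)$. By (4), the operator norms of $\mathcal L$ and $\mathcal G$ are $\lesssim1$.

In the standard basis of $\mathcal M$, the map $\mathcal L$ has at most $(d+1)^{m+9}$ entries, which include those of $\mathcal G$. Each is the mean of a random variable with second moment at most $4(m+9)^2$. Apply Markov's inequality to the sum of the squared errors. With $(d+1)^{m+9}N^{O(1)}$ examples, both estimates have operator-norm error at most $\eta^6/2$, except with probability $N^{-2}$. Assume that this event holds.

For the analysis, fix every unit with $|b_j|>N$ at its more likely value. Let $T$ ignore these inputs and reset their thresholds to zero, so that their visibilities vanish. This changes $f$ by at most $\sqrt d\,e^{-N^2/4}$ in $L^2(\gamma)$. By (4), it changes $\mathcal L$, $\mathcal G$ and the $\alpha_j$ by $\lesssim e^{-N^2/4}$. By (5), no unit with $\alpha_j\ge\alpha$ is fixed.

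We may therefore assume that all $|b_j|\le N$, that the estimation errors are at most $\eta^6$, and that the units to be recovered have $\alpha_j\ge0.9\alpha$.

### B.2 Approximate symmetries preserve every visible hyperplane

**Lemma 3.** *For every $j\le k$ we have $\mathcal L(u_ja_j^\top)=0$. Moreover, for every $M\in\mathcal M$,*

$$\alpha_j\operatorname{dist}(M^\top a_j,\mathbb Ra_j)\lesssim\|\mathcal L(M)\|.$$

*Proof.* Let $w_{k+1},\dots,w_d$ be an orthonormal basis of the orthogonal complement of the weights. For $l>k$, put $u_l=w_l$, $a_l=(w_l,0)$ and $z_l=a_l^\top\bar x$. Also put $a_0=(0,\dots,0,1)$ and $z_0=1$. Then $z_1,\dots,z_d$ are affine coordinates on $\mathbb R^d$, with $\partial_l:=\partial/\partial z_l=\partial_{u_l}$. The vectors $a_0,\dots,a_d$ form a basis of $\mathbb R^{d+1}$.

Let $E_i=z_i\partial_i$ for $1\le i\le d$. In these coordinates, $f$ is a linear combination of tensor products of constants and Heaviside functions. The derivative of the Heaviside function is the point mass at zero, which multiplication by the coordinate annihilates. Hence, as distributions,

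$$E_if=0\qquad(1\le i\le d).\tag{7}$$

The field of $u_ja_j^\top$ is $z_ju_j$, so the first claim follows.

Now expand $M^\top a_i=\sum_{l=0}^dB_{il}a_l$. Since $w_i^\top v_M=a_i^\top M\bar x=\sum_lB_{il}z_l$, the chain rule gives

$$F:=v_M\cdot\nabla f=\sum_{i=1}^d\ \sum_{\substack{0\le l\le d\\ l\ne i}}B_{il}\,z_l\partial_if.$$

The terms with $l=i$ vanish by (7).

We have the commutation relations $[E_r,z_l]=\mathbf 1\{r=l\}z_l$ and $[E_r,\partial_i]=-\mathbf 1\{r=i\}\partial_i$. Together with (7), they give

$$E_r(z_l\partial_if)=\big(\mathbf 1\{r=l\}-\mathbf 1\{r=i\}\big)\,z_l\partial_if.\tag{8}$$

The polynomial $t(t-1)/2$ equals 1 at $t=-1$ and vanishes at $t=0$ and $t=1$. So the operator $P_j=E_j(E_j-1)/2$ satisfies

$$P_jF=\sum_{l\ne j}B_{jl}\,z_l\partial_jf.$$

Define

$$Q_{jl}=\partial_lE_lP_j\quad(l\ne0,j),\qquad Q_{j0}=\Big(1-\sum_{l\ne0,j}E_l\Big)P_j.$$

For $l\ne0,j$, equation (8) gives $E_lP_jF=B_{jl}z_l\partial_jf$. Also $\partial_l(z_l\partial_jf)=(1+E_l)\partial_jf=\partial_jf$. Therefore

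$$Q_{jl}F=B_{jl}\,\partial_jf\qquad\text{for all }l\in\{0,\dots,d\}\setminus\{j\}.\tag{9}$$

Each $Q_{jl}$ is a combination of at most $2d$ products, with coefficients of size at most 1. Each product has at most seven factors of the form $z_i$ or $\partial_i$. Let $\phi$ be a polynomial of unit norm and degree at most $m$. Then $Q_{jl}^*\phi$ has degree at most $m+7$. Its norm is $\lesssim1$, by (4) and the bounds $\|u_i\|\le N$ and $|b_i|\le N$. By (9) and Cauchy–Schwarz,

$$|B_{jl}|\,|\langle\partial_jf,\phi\rangle|=|\langle F,Q_{jl}^*\phi\rangle|\lesssim\|\mathcal L(M)\|.$$

Maximizing over $\phi$ gives $|B_{jl}|\alpha_j\lesssim\|\mathcal L(M)\|$. Summing over $l\ne j$ and using $\|a_l\|\le2N$ proves the lemma. ∎

### B.3 Every visible unit is a candidate

Fix $j$ with $\alpha_j\ge0.9\alpha$. Put $a=a_j/\|a_j\|$ and $u=\|a_j\|u_j$, so that $a^\top u=1$ and $\|u\|\lesssim1$. We follow Steps 2–5 of the algorithm.

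**Step 2.** By (6), $\|\mathcal L(M_i)\|\le2\eta^3$. Lemma 3 then gives $\operatorname{dist}(M_i^\top a,\mathbb Ra)\lesssim\eta^3$. There are at most $N^2$ indices $i$, so

$$\|\mathcal R(aa^\top)\|\lesssim\eta^3.\tag{10}$$

Lemma 3 also gives $\|\hat{\mathcal L}(ua^\top)\|\lesssim\eta^6$. By (6), $ua^\top$ is at distance $\lesssim\eta^3$ from the span of the $M_i$. Thus every symmetric $S$ satisfies

$$\|au^\top S-Sua^\top\|\lesssim\|\mathcal R(S)\|+\eta^3\|S\|.$$

The matrix on the left maps $u$ to $(u^\top Su)a-Su$. Hence

$$\operatorname{dist}(Su,\mathbb Ra)\lesssim\|\mathcal R(S)\|+\eta^3\|S\|.\tag{11}$$

**Step 3.** We have $\eta^2I\preceq G\preceq2I$. Let $\beta=\|G^{-1/2}a\|$ and $p=G^{-1/2}a/\beta$.

By (10), $aa^\top$ is feasible. So is $S=(1-t)S_0+t\,aa^\top$ with $t=1/(d+2)$. Near-optimality of $S_0$ gives

$$e\det G\ \ge\ \det\big((1-t)G+t\,aa^\top\big)\ =\ (1-t)^{d+1}\Big(1+\frac{\beta^2}{d+1}\Big)\det G.$$

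Since $(1-t)^{d+1}\ge1/e$, we obtain $1/2\le\beta^2\le7(d+1)$.

By (11), $Gu=S_0u+\eta^2u$ is at distance $\lesssim\eta^2$ from $\mathbb Ra$. The operator norm of $G^{-1/2}$ is at most $1/\eta$, so $\operatorname{dist}(G^{1/2}u,\mathbb Rp)\lesssim\eta$. Moreover $p^\top G^{1/2}u=1/\beta$. Therefore

$$\|\beta G^{1/2}u-p\|\lesssim\eta.\tag{12}$$

**Step 4.** Since $G^{1/2}pp^\top G^{1/2}=aa^\top/\beta^2$, equations (10) and (6) give

$$\operatorname{dist}(pp^\top,\mathcal S)\lesssim\eta.\tag{13}$$

For any $Z\in\mathcal S$, apply (11) to $S=G^{1/2}ZG^{1/2}$ and multiply by $G^{-1/2}$. This gives $\operatorname{dist}(ZG^{1/2}u,\mathbb Rp)\lesssim\eta\|Z\|$. By (12),

$$\operatorname{dist}(Zp,\mathbb Rp)\lesssim\eta\|Z\|\qquad\text{for all }Z\in\mathcal S.\tag{14}$$

**Step 5.** Let $Z_1$ be the normalized projection of $pp^\top$ onto $\mathcal S$. By (13), $\|Z_1-pp^\top\|\lesssim\eta$. Write the random matrix as $Z=gZ_1+Z'$, where $g\sim N(0,1)$ is independent of $Z'\in\mathcal S$ and $Z'\perp Z_1$. With $\Pi=I-pp^\top$, put

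$$Z_0=(g+p^\top Z'p)\,pp^\top+\Pi Z'\Pi.$$

By Markov's inequality, $\|Z\|\le N^2$ except with probability $N^{-2}$. In that case (14) gives $\|Z-Z_0\|\lesssim\eta$.

The vector $p$ is an eigenvector of $Z_0$ with eigenvalue $g+p^\top Z'p$. The other $d$ eigenvalues do not depend on $g$. They are therefore all at distance at least $N^{-4}$ from it, except with probability $dN^{-4}$.

By the Davis–Kahan theorem [7], $Z$ then has a simple eigenvalue with a unit eigenvector $q$ such that $\|q-p\|\lesssim\eta$. Since $G^{1/2}p=a/\beta$, the corresponding candidate is at distance $\lesssim\eta$ from $\pm a$.

A union bound over $j$ shows that the total failure probability, including estimation, is at most $3N^{-2}\le\delta$.

### B.4 The final test and the running time

Let $\hat a$ be the candidate just found, and let $u^\circ=u_j/\|u_j\|$. By Lemma 3, $\|\hat{\mathcal L}(u^\circ\hat a^\top)\|\lesssim\eta$. By (6), $u^\circ$ is at distance $\lesssim\sqrt\eta$ from the subspace in Step 6. Since $\|\mathcal G(u^\circ)\|\ge0.9s\alpha$, its normalized projection passes the test. This proves the first claim of the theorem.

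Conversely, suppose that a candidate $\hat a$ passes the test with a unit vector $u$. Then $\|\mathcal G(u)\|\ge s\alpha/3$. The chain rule gives $\mathcal G(u)=\sum_{j\le k}(w_j^\top u)\mathcal G(u_j)$. So some $j$ satisfies $|w_j^\top u|\alpha_j\ge s\alpha/(3d)$, and this unit is not one of those fixed in Section B.1.

Apply Lemma 3 to $M=u\hat a^\top$, for which $M^\top a_j=(w_j^\top u)\hat a$ and $\|\mathcal L(M)\|\le2\sqrt\eta$. It gives $\operatorname{dist}(\hat a,\mathbb Ra_j)\lesssim\sqrt\eta$. This proves the second claim.

The feasible set in Step 3 lies in the unit ball and contains a ball of radius $N^{-O(1)}$ around a small multiple of $I$. The objective is concave and $N^{O(1)}$-Lipschitz on that set, so the ellipsoid method solves Step 3 in polynomial time. The remaining steps are linear algebra in dimension $d^{O(m+1)}$. ∎

## Appendix C. Removing units of low visibility

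In this section $m=0$, $R=\{j:\alpha_j\ge\alpha\}$ and $h_R=(h_j)_{j\in R}$. We count the two constant functions as conjunctions.

**Lemma 4.** *If $T$ is a conjunction, there is a conjunction $T'$ with $\Pr[f\ne T'(h_R)]\le2d\alpha$. In the setting of Theorem 2(b), there is a linear threshold function $T'$ with*

$$\Pr[f\ne T'(h_R)]\le2d\alpha+4(2d\alpha)^{1/\kappa}.$$

*Proof.* In both cases $\Delta_j$ takes values in $\{0,1\}$ or in $\{0,-1\}$. By (3), $\alpha_j$ is the integral of $\gamma$ over the part of the boundary of $\{f=1\}$ that lies in $\{z_j=0\}$.

The hyperplanes indexed by $R$ divide space into open convex cells. Let $F(h_R)$ be the more likely value of $f$ on each cell. Summing Lemma 1 over the cells gives

$$\Pr[f\ne F]\le\sqrt{\pi/2}\sum_{j\notin R}\alpha_j\le2d\alpha.\tag{15}$$

Suppose $T$ is a conjunction. Every unit in $R$ appears in it, so $f$ vanishes on all cells but at most one. Hence $F$ is a conjunction.

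Now suppose $f=\mathbf 1\{U+V>0\}$, where $U$ is affine in $h_R$ and $V$ is linear in the remaining bits. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix. For unit vectors $p=\sum_{j\in R}c_jw_j$ and $q=\sum_{j\notin R}c_jw_j$,

$$2-2|p^\top q|=\min_\pm\|p\pm q\|^2\ge\lambda_{\min}\sum_jc_j^2\ge2\lambda_{\min}/\lambda_{\max}.$$

So Lemma 2 applies to the two spans with exponent $\kappa$.

Let $v_0$ be a median of $V$, and set $T'=\mathbf 1\{U+v_0>0\}$. Consider the events $A=\{T'=1,F=0\}$ and $B=\{V\ge v_0\}$. On $A\cap B$ we have $f=1$ and $F=0$. By Lemma 2 and (15),

$$(\Pr[A]/2)^\kappa\le2d\alpha.$$

The same argument applies to $\{T'=0,F=1\}$ and $\{V\le v_0\}$. Thus $\Pr[T'\ne F]\le4(2d\alpha)^{1/\kappa}$, and (15) completes the proof. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $n_1$ be the sample size of the Boolean learner on at most $d+1$ bits, for error $\epsilon/2$ and failure probability $\delta/3$. Set $\zeta=\min\{\epsilon/2,\delta/(3n_1)\}$.

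We first choose a set $R$ of units with visibility at least $\alpha$, and a function $T'$ in the relevant class, such that $\Pr[f\ne T'(h_R)]\le\zeta/2$.

- In (a), apply Lemma 4 with $\alpha=\zeta/(4d)$.
- In (b), apply Lemma 4 with $\alpha=(\zeta/10)^\kappa/(2d)$. Here A3 holds with $s=\kappa^{-1/2}$, because $\lambda_{\min}\ge\lambda_{\max}/\kappa\ge1/\kappa$.
- In (c), take all units and $T'=T$.

By (5), every $j\in R$ satisfies

$$\|a_j\|\le L:=\Big(1+4\log\frac{\sqrt{m+1}}{s\alpha}\Big)^{1/2}.$$

Run FLAS with failure probability $\delta/3$ and accuracy $\epsilon'=(s\zeta/(4dL))^2$, and suppose it succeeds. Taking inner products with $u_i$ shows that $a_i/\|a_i\|$ and $\pm a_j/\|a_j\|$ are at distance at least $s/L$ for distinct $i,j\in R$. So distinct units are matched to distinct outputs.

Let $a=a_j/\|a_j\|$, and choose the sign of its match $\hat a$ so that $\|\hat a-a\|\le\epsilon'$. The two halfspaces disagree with probability at most

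$$\Pr\big[|a^\top\bar X|\le\sqrt{\epsilon'}\big]+\Pr\big[|(\hat a-a)^\top\bar X|>\sqrt{\epsilon'}\big]\le L\sqrt{\epsilon'}+\epsilon'\le\frac{\zeta}{2d}.$$

Hence some function $f'$ in the class, applied to the recovered bits, satisfies $\Pr[f\ne f']\le\zeta$.

Except with probability $\delta/3$, all $n_1$ fresh examples have the labels that $f'$ would give them. On examples labelled by $f'$, the learner returns a hypothesis within $\epsilon/2$ of $f'$, except with probability $\delta/3$. Such a hypothesis is within $\epsilon$ of $f$. The bounds on time and sample size follow from Theorem 1. ∎

**Proof of Corollary 1.** For (i), condition on all perturbed vectors but one, and take a unit vector orthogonal to them. The component of the remaining vector in this direction is Gaussian with variance $\sigma^2/d$. Its absolute value is at least $\sigma\delta/(2d^{3/2})$, except with probability $\delta/(2d)$. By Markov's inequality, the perturbed vector has norm at most $1+\sqrt{2d/\delta}$, except with probability $\delta/(2d)$. A union bound gives A3 with $1/s=\operatorname{poly}(d,1/\sigma,1/\delta)$, and Theorem 2(a) applies.

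For (ii), the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ [6]. Take $t=c\sqrt d/4$. All row norms lie in $[\sqrt d/2,2\sqrt d]$ with probability $1-e^{-\Omega(d)}$. Normalizing the rows therefore gives $\kappa=O(c^{-2})$, and Theorem 2(b) applies. ∎

## Appendix E. Proof of Proposition 1

We perturb the planar construction of Diakonikolas, Kane, Kontonis and Zarifis [9].

**A planar function.** Let $v_1,\dots,v_k$ be equally spaced unit vectors in the span of $e_1$ and $e_2$. Set $g(x)=\sum_j\operatorname{sign}(v_j^\top x)$. Since $k$ is odd, $g\in\{-1,1\}$ almost everywhere, so $g$ is the majority of these signs.

The function $g$ is odd and invariant under rotation by $2\pi/k$. Its angular frequencies are thus odd multiples of $k$, and it is orthogonal to all polynomials of degree less than $k$.

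**The perturbation.** Put $w_j=\sqrt{1-s^2}\,v_j+se_{j+2}$ and $b_j=0$. These vectors satisfy A3. Their majority differs from $g$ with probability at most $k\arcsin(s)/\pi\le ks/2$.

To bound the visibility, condition on $z_j=0$. Let $t$ be the planar coordinate orthogonal to $v_j$, which is still standard Gaussian. For $l\ne j$, the variable $z_l$ equals $\sqrt{1-s^2}\,t\sin(2\pi(l-j)/k)$ plus an independent centered Gaussian of variance at most $2s^2$. Half of these sines are positive, and all have absolute value at least $2/k$. So the other units tie with probability $1-O(k^2s)\ge1/2$. By (3), $\alpha_j\ge\gamma(0)/2>1/6$.

**Many rotations.** By concentration on the sphere, there are $J\ge e^{c\sqrt d}$ rotations of the plane whose pairwise principal cosines are at most $d^{-1/4}$. Let $g_1,\dots,g_J$ be the rotated copies of $g$. In the Hermite expansion of $\mathbb E[g_ig_{i'}]$, the term of degree $r$ is at most $d^{-r/4}$ times the squared norm of the degree-$r$ part of $g$. Hence $|\mathbb E[g_ig_{i'}]|\le d^{-k/4}$ for $i\ne i'$.

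Let $|\psi|\le1$, and suppose that $\ell$ indices satisfy $|\mathbb E[\psi g_i]|\ge\tau/2$. Call them exceptional for $\psi$. Cauchy–Schwarz, applied to the signed sum of these $g_i$, gives

$$(\ell\tau/2)^2\le\ell+\ell^2d^{-k/4},$$

and so $\ell\le8/\tau^2$.

**The oracle.** Choose the target uniformly among the $J$ rotated and perturbed majorities, and write its labels as $\pm1$. A query has the form $\psi_0(x)+y\psi(x)$ with $|\psi|\le1$. Since $ks\le\tau/2$, the answer $\mathbb E\psi_0$ is valid unless the index of the target is exceptional for $\psi$. The oracle gives this answer whenever it is valid.

A hypothesis of error at most $1/4$ has correlation at least $1/2-ks\ge\tau/2$ with $g_i$, so $i$ is exceptional for it too. For each setting of its random bits, an algorithm making $q$ queries therefore succeeds on at most $8(q+1)/\tau^2$ targets. Success probability $2/3$ requires $q+1\ge\tau^2J/12$. ∎
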